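\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\He}{\operatorname{He}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Periodic Gains Attain the Centralized $\mathcal{L}_2$-Gain Levels of Strongly Connected Large-scale Systems under Fast Round-Robin Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers $\mathcal{L}_2$-gain control of continuous-time linear large-scale systems in which every sub-controller measures its own state and polls one neighbor per sampling instant in Round-Robin order. Yu and Xiong gave sufficient conditions for constant gains. Here the gains may be periodic, while the protocol, the packets and the stored samples are unchanged. We assume a strongly connected network, nonzero input matrices and no input term in the performance output. A level is then attainable for all sufficiently small sampling periods if and only if one linear matrix inequality is feasible, and if and only if a centralized controller attains it. The gains, which may be large, their period and an admissible sampling period are explicit. Every level certified by the earlier conditions is recovered at the same sampling period. At an arbitrary sampling period, gains that may also vary between sampling instants stabilize the network exactly when the plant is stabilizable. Three examples compare the results with the earlier design.
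\end{abstract}

\section{Introduction}
In distributed control of a large-scale system, the links between sub-controllers are often too slow to serve all neighbors at once. Round-Robin protocol resolves this by serving them one at a time in a fixed cyclic order. Its effect on stability and $\mathcal{L}_2$-gain has been analyzed with hybrid models \cite{nesic,heemels} and with time-delay models \cite{liu,ugr,freirich}.

Yu and Xiong \cite{yu} posed the corresponding synthesis problem for physically coupled subsystems. Each input is a linear function of the current local state and of the most recently polled states of the neighbors. Their main result \cite[Theorem~2]{yu} is a set of linear matrix inequalities (LMIs) that yields constant gains with a prescribed $\mathcal{L}_2$-gain. These LMIs are only sufficient. They do not determine what such sub-controllers can achieve, or how this compares with centralized control.

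Existing answers to questions of this kind need special plants or richer controllers. Convex synthesis is available under quadratic invariance \cite{rotkowitz} and for decomposable systems \cite{ghadami}. Sparse $H_\infty$-optimal gains are known for symmetric Hurwitz state matrices \cite{lidstrom}. For a general gain structure, the usual change of variables is convex only under a restrictive algebraic condition \cite{lee}. Near-centralized quadratic costs are obtained in \cite{shin,zhou} by extending communication over several hops. The stabilizing controllers of \cite{morse,zhao} have internal states and exchange them, since sharing measurements with neighbors may leave fixed modes \cite{wang}.

The present paper uses time variation instead. Periodic gains can remove fixed modes \cite{anderson}, and memoryless time-varying output feedback can bring the state of a single-input single-output plant to zero \cite{artstein}. Closest to our construction are the results that time-varying local weights compute global linear maps \cite{costello,kar} and, through Lie brackets, imitate missing links \cite{michalowsky}. In those three works the node variables are computational states. Here they are states of a disturbed, underactuated plant. They are sampled at different instants, and their excursions count in the performance output.

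We show that the controller of \cite{yu} with periodic gains attains every centralized $\mathcal{L}_2$-gain level when sampling is fast enough, provided that the network is strongly connected and every input matrix is nonzero. One LMI is therefore necessary and sufficient (Theorem~\ref{T2}). The idea is to relay information through one actuated direction of each subsystem and then to restore that direction. To our knowledge, this equivalence has not been obtained before for sub-controllers that have no dynamics and exchange only their own plant states. We also prove that the LMIs of \cite{yu} force a block-diagonal solution of the new LMI, in which case every sampling period is admissible (Theorem~\ref{T3}). Stabilization by piecewise continuous periodic gains is characterized at every sampling period (Theorem~\ref{T4}). For the $100$-subsystem example of \cite{yu}, the certified level falls from $3.9255$ to $0.716$, against a lower bound of $0.7$. Another example shows that Theorem~\ref{T2} fails without time variation or without fast sampling. The optimal level at a prescribed sampling period is not determined in general.

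\textbf{Notation}: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, and $\|y\|_T^2=\int_0^T|y(t)|^2dt$. For a matrix $Z$, $\He\{Z\}=Z+Z^\top$, $\im Z$ is its range and $Z^\dagger$ is its pseudoinverse. A block determined by symmetry is written $*$. The state space of a subsystem is identified with the corresponding coordinate subspace of the whole state space.

\section{Problem Formulation}
The plant is that of \cite{yu}. For $i=1,\dots,N$,
\begin{equation}\label{plant}
\dot x_i=A_{ii}x_i+\sum_{j\in\mathbb{N}_i}A_{ij}x_j+B_iu_i+E_iw_i,\qquad z_i=C_ix_i+F_iw_i,
\end{equation}
with state $x_i\in\mathbb{R}^{n_i}$, input $u_i\in\mathbb{R}^{m_i}$, disturbance $w_i$ and performance output $z_i$. In stacked form, $\dot x=Ax+Bu+Ew$ and $z=Cx+Fw$. The neighbor set $\mathbb{N}_i$ has $d_i$ elements and does not contain $i$. Put $d=\max_id_i$ and $m=\sum_im_i$. The network graph has an arc from $j$ to $i$ when $j\in\mathbb{N}_i$.

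Let $t_k=k\Delta$, and call $[t_k,t_{k+1})$ a \emph{slot}. At each $t_k$, sub-controller $i$ polls the state of one neighbor, in cyclic order. Thus any $d$ consecutive sampling instants include a poll of every neighbor. Let $s_{ij}(t)$ be the last instant, not later than $t$, at which $i$ polled $j$, with $s_{ij}(t)=0$ before the first poll. The controller is
\begin{equation}\label{ctrl}
u_i(t)=K_{ii}(t)x_i(t)+\sum_{j\in\mathbb{N}_i}K_{ij}(t)\,x_j(s_{ij}(t)).
\end{equation}
\emph{Periodic gains} are bounded, piecewise continuous and $M\Delta$-periodic for some integer $M$, called their period. \emph{Slot gains} are periodic gains that are constant on every slot. Constant gains give the controller of \cite{yu}. Slot gains need, in addition, only a counter and a table of gains.

The closed loop is a periodic linear system whose state consists of $x$ and the held samples. Given $\gamma>0$, the requirements are:
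\begin{enumerate}[(i)]
\item for $w=0$, the closed loop is exponentially stable;
\item from the zero initial state, the $\mathcal{L}_2$-gain from $w$ to $z$ is less than $\gamma$.
\end{enumerate}

\begin{assumption}\label{A1}
$N\ge2$, the graph is strongly connected, and $B_i\ne0$ for every $i$.
\end{assumption}

\begin{remark}
In \cite{yu}, every $B_i$ has full column rank, and the proofs use symmetry of the neighbor relation when sums are interchanged. Such a system splits into decoupled components. Each component either satisfies Assumption~\ref{A1} or is a single subsystem with full state feedback. Hence no system treated there is excluded.
\end{remark}

As a benchmark, consider any causal control law with access to the whole state. It may be dynamic, time-varying or nonlinear. We say that it \emph{attains} $\gamma$ if there are $\gamma_0\in[0,\gamma)$ and $c_0>0$ with the following property. For all $x(0)$, all $T>0$ and all disturbances $w=\Gamma(t)x+w_0(t)$, with $\Gamma$ continuous and $w_0\in\mathcal{L}_2$, the closed loop has a solution on $[0,T]$ and
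\begin{equation}\label{attain}
\|z\|_T^2\le\gamma_0^2\|w\|_T^2+c_0|x(0)|^2,\qquad
\|x\|_T^2+\|u\|_T^2\le c_0\big(\|w\|_T^2+|x(0)|^2\big).
\end{equation}
The design condition will be the following LMI in a symmetric matrix $Y$ and a scalar $\rho$:
\begin{equation}\label{lmi}
Y>0,\qquad\rho>0,\qquad
\begin{bmatrix}\He\{AY\}-\rho BB^\top&E&YC^\top\\ *&-\gamma^2I&F^\top\\ *&*&-I\end{bmatrix}<0.
\end{equation}

Three lemmas are needed. The first two are classical facts of centralized $H_\infty$ control \cite{boyd,basar}, proved here in the form used later.

\begin{lemma}\label{L1}
If \eqref{lmi} holds, then $P=Y^{-1}$ and $\hat K=-\frac\rho2B^\top Y^{-1}$ satisfy
\begin{equation}\label{diss}
2x^\top P\big((A+B\hat K)x+Ew\big)+|Cx+Fw|^2-\gamma^2|w|^2\le-\varepsilon(|x|^2+|w|^2)
\end{equation}
for some $\varepsilon>0$ and all $x,w$. Conversely, if \eqref{diss} holds for some $P>0$, $\hat K$ and $\varepsilon>0$, then \eqref{lmi} holds with $Y=P^{-1}$ and any $\rho>\|\hat K\|^2/\varepsilon$.
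\end{lemma}
\begin{IEEEproof}
By a Schur complement and a congruence, the last inequality in \eqref{lmi} says that the form
\begin{equation}\label{form}
2x^\top P(Ax+Ew)-\rho|B^\top Px|^2+|Cx+Fw|^2-\gamma^2|w|^2
\end{equation}
is negative definite. This gives the first claim. The second follows from $-\rho|B^\top Px|^2\le2x^\top PB\hat Kx+\rho^{-1}|\hat Kx|^2$.
\end{IEEEproof}

\begin{lemma}\label{L2}
If some causal control law attains $\gamma$, then \eqref{lmi} is feasible.
\end{lemma}
\begin{IEEEproof}
Take $x(0)=0$ and $w$ constant. By \eqref{attain}, $\|\dot x\|_T\le c_1\|w\|_T$ with $c_1$ independent of $T$, so $\|x\|_T\le c_1T\|w\|_T$. Letting $T\to0$ in the first inequality of \eqref{attain} gives $\|F\|\le\gamma_0$.

Choose $\varepsilon_1>0$ with $\gamma_1^2:=\gamma_0^2+c_0\varepsilon_1<\gamma^2$. Then $\Omega=\gamma_1^2I-F^\top F>0$. The function $\phi=|z|^2+\varepsilon_1|x|^2+\varepsilon_1|u|^2-\gamma_1^2|w|^2$ satisfies $\int_0^T\phi\,dt\le(1+\varepsilon_1)c_0|x(0)|^2$. For symmetric $P$, define
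\begin{gather*}
\Gamma_P=\Omega^{-1}(E^\top P+F^\top C),\qquad K_P=-\varepsilon_1^{-1}B^\top P,\\
\mathcal{R}(P)=\He\{PA\}+C^\top C+\varepsilon_1I+\Gamma_P^\top\Omega\Gamma_P-\varepsilon_1K_P^\top K_P.
\end{gather*}
Completing squares gives
\begin{equation}\label{squares}
2x^\top P(Ax+Bu+Ew)+\phi=x^\top\mathcal{R}(P)x+\varepsilon_1|u-K_Px|^2-|\Omega^{1/2}(w-\Gamma_Px)|^2.
\end{equation}
Let $\dot P=\mathcal{R}(P)$ with $P(0)=0$, and let $T$ lie in the interval of existence. Integrating \eqref{squares} with $P=P(T-t)$ and $w=\Gamma_{P(T-t)}x$ gives $x(0)^\top P(T)x(0)\le\int_0^T\phi\,dt$. Hence $P(T)\le(1+\varepsilon_1)c_0I$.

Moreover, $\dot P(0)>0$ and $\ddot P=\He\{\dot P(A+BK_P+E\Gamma_P)\}$, so $\dot P>0$ throughout. Thus $P$ exists for all times and increases to a limit $P_\infty>0$ with $\mathcal{R}(P_\infty)=0$. With $P=P_\infty$ and $u=K_Px$, identity \eqref{squares} gives \eqref{diss} for $\varepsilon=\min\{\varepsilon_1,\gamma^2-\gamma_1^2\}$. Lemma~\ref{L1} completes the proof.
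\end{IEEEproof}

The third lemma writes a long-range update as a product of updates between neighbors. It adapts to a tree the device of computing in occupied registers and then restoring them \cite{benor,buhrman}.

A \emph{tree rooted at $i$} is a set of nodes in which each $j\ne i$ has a parent $p(j)$ with $j\in\mathbb{N}_{p(j)}$, and reaches $i$ after $\ell(j)$ parent steps. Suppose that it has at most $\nu$ nodes and that $\ell(j)\le r$. Choose a unit vector $b_j\in\im B_j$ at every node and a vector $c_j\in\mathbb{R}^{n_j}$ at every node $j\ne i$. For $h>0$ and $\theta\in(0,1]$, put
\begin{equation}\label{SHX}
c=\sum_{j\ne i}c_j,\qquad S=\theta\sum_{j\ne i}b_{p(j)}b_j^\top,\qquad H=h\sum_{j\ne i}\theta^{1-\ell(j)}b_{p(j)}c_j^\top,\qquad X=H-S.
\end{equation}
For $Z\in\{S,H,X\}$, let $Z_\ell$ consist of the terms with $\ell(j)=\ell$, and let $\bar Z=Z-Z_1$. Define
\begin{equation}\label{seq}
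(D_1,\dots,D_{2r+1})=(X,\ S_r,\dots,S_1,\ -\bar S,\ -X_r,\dots,-X_2).
\end{equation}

\begin{lemma}\label{L3}
The matrices \eqref{seq} satisfy
\begin{equation}\label{fact}
(I+D_{2r+1})\cdots(I+D_1)=I+hb_ic^\top.
\end{equation}
If $\theta+h|c|\theta^{1-r}\le\sigma\le1+1/r$, then $\|D_l\|\le3\nu\sigma$, and every product of consecutive factors in \eqref{fact} is within $(1+3\nu\sigma)^4-1$ of $I$.
\end{lemma}
\begin{IEEEproof}
The matrix $Z_\ell$ maps depth $\ell$ to depth $\ell-1$, so $Z_\ell Z_{\ell'}=0$ unless $\ell'=\ell+1$. Expanding the product shows that
\begin{equation}\label{run}
(I\pm Z_\ell)(I\pm Z_{\ell+1})\cdots(I\pm Z_{\ell'})=\big(I\mp(Z_\ell+\dots+Z_{\ell'})\big)^{-1}.
\end{equation}
The left side of \eqref{fact} is therefore $\bar W^{-1}W$, where
\[
W=(I-S)^{-1}(I+X)=I+\sum_{k\ge0}S^kH,\qquad
\bar W=(I-\bar S)^{-1}(I+\bar X)=I+\sum_{k\ge0}\bar S^k\bar H.
\]
Now $S^kH$ is the sum of $h\theta^{k+1-\ell(j)}b_{p^{k+1}(j)}c_j^\top$ over $\ell(j)\ge k+1$, and $\bar S^k\bar H$ is the same sum over $\ell(j)\ge k+2$. Hence $W-\bar W=hb_ic^\top$. Since $\bar Wb_i=b_i$, identity \eqref{fact} follows.

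Every block of $S$ and $X$ has norm at most $\sigma$. Let $U$ be, up to sign, a sum of some of the $S_\ell$ or of some of the $X_\ell$. Paths in a tree are unique, so each nonzero block of $\sum_{k\ge1}U^k$ is a single product of at most $r$ blocks. Its norm is at most $\sigma(1+1/r)^{r-1}\le3\sigma$. Thus both $I+U$ and $(I-U)^{-1}$ are within $3\nu\sigma$ of $I$. By \eqref{seq} and \eqref{run}, a product of consecutive factors is a product of at most four such matrices. The claim follows from
\begin{equation}\label{prod}
\Big\|\prod_k(I+U_k)-I\Big\|\le\prod_k(1+\|U_k\|)-1.
\end{equation}
\end{IEEEproof}

\begin{remark}
On a path $3\to2\to1$ with scalar states, $b_j=1$ and $c_2=0$, the sequence \eqref{seq} acts as follows. Node 1 subtracts $\theta x_2$ from its state. Node 2 adds $hc_3x_3/\theta$ to its state. Node 1 adds $\theta$ times the new $x_2$, and node 2 removes its addition. Node 1 has then gained $hc_3x_3$ without polling node 3.
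\end{remark}

\section{Periodic Distributed Controller Design}
This section first converts a centralized gain into slot gains for \eqref{ctrl}, and then derives the necessary and sufficient condition.

Let $P>0$, $\hat K$ and $\varepsilon>0$ satisfy \eqref{diss}. Write $\hat K=\hat K^0+\hat K^1$, where $\hat K^0$ is the block-diagonal part. If $B\hat K^1=0$, the gains $K_{ii}=\hat K_{ii}$ and $K_{ij}=0$ meet (i) and (ii) for every $\Delta$. Otherwise we proceed in three steps.

\textbf{Step 1.} The matrix $B\hat K^1$ is the sum of the $m$ products of a column of $B$ and the corresponding row of $\hat K^1$. Write each nonzero term as $b_ic^\top$, where $b_i\in\im B_i$ is a unit vector and $c$ has no component at node $i$. For this term, choose a shortest-path tree rooted at $i$ whose leaves carry nonzero components of $c$ and which contains all such nodes. Choose unit vectors $b_j\in\im B_j$ at its other nodes. Assumption~\ref{A1} makes both choices possible. Let $r$ and $\nu$ be the largest depth and the largest size of these trees.

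\textbf{Step 2.} Divide the terms into $\chi\le m$ batches so that the trees in a batch have no common node. One term per batch is always allowed. Let $\Lambda_q$ be the sum of the terms in batch $q$, and put
\begin{equation}\label{const}
\begin{gathered}
g=\sum_{q=1}^{\chi}\|\Lambda_q\|,\qquad a=\big\|[A+B\hat K^0\ \ E]\big\|+g,\qquad\beta=\big\|[C\ \ F]\big\|,\\
M_0=d(2r+1)\chi,\qquad\eta_0=\min\Big\{\frac12,\ \frac{\varepsilon}{70a\|P\|+32\beta^2}\Big\}.
\end{gathered}
\end{equation}
Every term satisfies $|c|\le g$.

\textbf{Step 3.} Choose $M\ge M_0$ and $\theta\in(0,1]$, and set $h=M\Delta$. Within each batch, add the sequences \eqref{seq} of its terms entry by entry. The terms act on orthogonal coordinate subspaces, so Lemma~\ref{L3} holds for the batch with $\Lambda_q$ in place of $b_ic^\top$. Concatenate the batches into one sequence $D_1,\dots,D_{(2r+1)\chi}$. On $[0,h)$, define
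\begin{equation}\label{gains}
K_{ii}(t)=\hat K_{ii},\qquad
K_{ij}(t)=\begin{cases}\Delta^{-1}B_i^\dagger(D_l)_{ij},&t\in[t_{ld-1},t_{ld}),\ \ 1\le l\le(2r+1)\chi,\\0,&\text{otherwise},\end{cases}
\end{equation}
and extend these gains periodically. A block $(D_l)_{ij}$ is nonzero only if $j\in\mathbb{N}_i$, and its range lies in $\im B_i$. Each block column of $D_l$ has at most one nonzero block.

\begin{theorem}\label{T1}
Let Assumption~\ref{A1} and \eqref{diss} hold, with $P>0$ and $B\hat K^1\ne0$. Given $\Delta>0$, $M\ge M_0$ and $\theta\in(0,1]$, put $h=M\Delta$ and
\begin{equation}\label{eta}
\sigma=\theta+hg\theta^{1-r},\qquad\delta=(1+3\nu\sigma)^{10}e^{hg}-1,\qquad\eta=\delta\sqrt{M_0/M}+(1+\delta)ah.
\end{equation}
If $\sigma\le1+1/r$ and $\eta\le\eta_0$, then the controller \eqref{ctrl} with the gains \eqref{gains} meets (i) and (ii).
\end{theorem}
\begin{IEEEproof}
We derive a dissipation inequality on $[0,h]$. The only property of the protocol that we use is that every neighbor is polled in any $d$ consecutive instants. The inequality therefore holds on all later periods too. Write
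\[
x_0=x(0),\qquad A_0=A+B\hat K^0,\qquad a_0=a-g,\qquad f=A_0x+Ew,\qquad\lambda=M_0/M.
\]
Note that $hg\le ah\le\eta\le1/2$.

\emph{Representation of the state.} Call $[t_{(l-1)d},t_{ld}]$ round $l$, and let $\tau=t_{(l-1)d}$. Up to $t_{ld-1}$, we have $\dot x=f$. Every sample used in the last slot of the round was taken at some $s_{ij}\in[\tau,t_{ld-1}]$, so it equals $x_j(\tau)+\int_\tau^{s_{ij}}f_j\,ds$. Throughout the round, therefore,
\begin{equation}\label{round}
x(t)=\big(I+\mu(t)D_l\big)x(\tau)+\int_\tau^t\big(I+\mu(t)D_l\Pi(s)\big)f(s)\,ds,
\end{equation}
where $\mu(t)=\max\{0,(t-t_{ld-1})/\Delta\}\in[0,1]$. Here $\Pi(s)$ is the orthogonal projection onto the nodes $j$ for which $(D_l)_{ij}\ne0$ and $s\le s_{ij}$. There is at most one such $i$ for each $j$. Formula \eqref{round} also holds on $[\lambda h,h]$, with $\tau=\lambda h$ and $D_l=0$. Iterating it gives
\begin{equation}\label{rep}
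x(t)=\Phi(t)x_0+\int_0^tG(t,s)f(s)\,ds,\qquad0\le t\le h.
\end{equation}

Each of $\Phi(t)$ and $G(t,s)$ is a product of the following factors: at most two end factors from \eqref{round}, at most two incomplete batches, and some complete batches $I+h\Lambda_q$. Lemma~\ref{L3} and \eqref{prod} give
\begin{equation}\label{dev}
\|\Phi(t)-I\|\le\delta,\qquad\|G(t,s)-I\|\le\delta.
\end{equation}
For $s>\lambda h$, we have $G(h,s)=I$. For $t\ge\lambda h$, we have $\Phi(t)=\Phi(h)=(I+h\Lambda_\chi)\cdots(I+h\Lambda_1)$. Since $\sum_q\Lambda_q=B\hat K^1$,
\begin{equation}\label{end}
\|\Phi(h)-I\|\le e^{hg}-1\le2hg,\qquad\|\Phi(h)-I-hB\hat K^1\|\le e^{hg}-1-hg\le(hg)^2.
\end{equation}

\emph{Motion within the period.} Put $\av{y}=h^{-1/2}\|y\|_h$, $R^2=|x_0|^2+\av{w}^2$ and $\tilde x=x-x_0$. Then $\av{f}\le a_0(R+\av{\tilde x})$. By \eqref{rep}--\eqref{end},
\[
\av{\tilde x}\le(\delta\sqrt\lambda+2hg)R+(1+\delta)h\av{f}\le2\eta R+\eta\av{\tilde x}.
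\]
As $\eta\le1/2$, it follows that
\begin{equation}\label{small}
\av{\tilde x}\le4\eta R,\qquad\av{f}\le3a_0R.
\end{equation}
The signal $z_0=Cx_0+Fw$ satisfies $\av{z_0}\le\beta R$, and $z=z_0+C\tilde x$. Hence
\begin{equation}\label{zest}
\av{z}^2\le\av{z_0}^2+\beta^2(8\eta+16\eta^2)R^2\le\av{z_0}^2+16\beta^2\eta R^2.
\end{equation}

\emph{Increment over the period.} Let $\bar w$ be the mean of $w$ on $[0,h]$, and let $\psi=(A+B\hat K)x_0+E\bar w$, so that $|\psi|\le aR$. By \eqref{rep}, $x(h)=x_0+h(\psi+\zeta)$, where
\[
h\zeta=\big(\Phi(h)-I-hB\hat K^1\big)x_0+\int_0^{\lambda h}\big(G(h,s)-I\big)f(s)\,ds+\int_0^hA_0\tilde x\,ds.
\]
The Cauchy--Schwarz inequality and \eqref{dev}--\eqref{small} give
\[
|\zeta|\le\big(hg^2+3a_0\delta\sqrt\lambda+4a_0\eta\big)R\le7a\eta R.
\]
In particular, $|\psi+\zeta|\le\frac92aR$. For $V(x)=x^\top Px$, using $ah\le\eta$, we obtain
\begin{equation}\label{Vest}
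V(x(h))-V(x_0)\le2hx_0^\top P\psi+\Big(14+\frac{81}{4}\Big)ha\|P\|\eta R^2\le2hx_0^\top P\psi+35ha\|P\|\eta R^2.
\end{equation}

\emph{Dissipation.} Averaging \eqref{diss} at the points $(x_0,w(t))$ gives $2x_0^\top P\psi+\av{z_0}^2-\gamma^2\av{w}^2\le-\varepsilon R^2$. Together with \eqref{zest}, \eqref{Vest} and $\eta\le\eta_0$, this yields
\begin{equation}\label{period}
V(x(h))-V(x_0)+\|z\|_h^2-\gamma^2\|w\|_h^2\le-\frac\varepsilon2\big(h|x_0|^2+\|w\|_h^2\big).
\end{equation}
For $w=0$, the sequence $V(x(kh))$ decays geometrically. Within a period, $x(t)$ is a uniformly bounded linear function of the state at the start of that period, and no held sample is older than $d\Delta$. This proves (i). For $x(0)=0$, summing \eqref{period} over all periods gives $\int_0^\infty|z|^2dt\le(\gamma^2-\varepsilon/2)\int_0^\infty|w|^2dt$, which proves (ii).
\end{IEEEproof}

The main result follows. Let $r_0$ denote the diameter of the graph.

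\begin{theorem}\label{T2}
Let Assumption~\ref{A1} hold and let $\gamma>0$. The following statements are equivalent.
\begin{enumerate}[(a)]
\item The LMI \eqref{lmi} is feasible.
\item For every sufficiently small $\Delta>0$, the controller \eqref{ctrl} meets (i) and (ii) for some slot gains of period $d(2r_0+1)m$ with constant $K_{ii}$.
\item For some $\Delta>0$, the controller \eqref{ctrl} meets (i) and (ii) for some periodic gains.
\item Some causal centralized control law attains $\gamma$ in the sense of \eqref{attain}.
\end{enumerate}
Moreover, let $P>0$, $\hat K$ and $\varepsilon>0$ satisfy \eqref{diss}, with $B\hat K^1\ne0$, and put $\kappa=2(1+6\nu)^{10}$. The gains \eqref{gains} with $\theta=1$ and $M=\lfloor\eta_0/(2\kappa a\Delta)\rfloor$ meet (i) and (ii) whenever
\begin{equation}\label{dstar}
0<\Delta\le\Delta^*:=\frac{\eta_0^3}{16\kappa^3aM_0}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
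(a)$\Rightarrow$(b). Lemma~\ref{L1} provides $P$, $\hat K$ and $\varepsilon$. If $B\hat K^1=0$, constant gains suffice. Otherwise take $M=d(2r_0+1)m\ge M_0$ and $\theta=(hg)^{1/r}$. As $\Delta\to0$, we have $h\to0$ and $\sigma=2\theta\to0$. Hence $\delta\to0$ and $\eta\to0$, and Theorem~\ref{T1} applies.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(d). The controller \eqref{ctrl} is a causal law, and its closed loop is well posed for the disturbances in \eqref{attain}. Exponential stability and variation of constants give the second inequality in \eqref{attain}. Superposition and causality give $\|z\|_T\le\gamma'\|w\|_T+c'|x(0)|$ with $\gamma'<\gamma$. This implies the first inequality for any $\gamma_0\in(\gamma',\gamma)$ and large $c_0$.

(d)$\Rightarrow$(a) is Lemma~\ref{L2}.

For the last claim, \eqref{dstar} gives $\eta_0/(2\kappa a\Delta)\ge8\kappa^2M_0/\eta_0^2$. Thus $M\ge4\kappa^2M_0/\eta_0^2\ge M_0$. Also $ah\le\eta_0/(2\kappa)$, so $hg\le1/(4\kappa)\le1/r$, because $r<\nu$. Hence $\sigma=1+hg\le1+1/r\le2$ and $1+\delta\le\kappa$. Each of the two terms of $\eta$ is then at most $\eta_0/2$, and Theorem~\ref{T1} applies.
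\end{IEEEproof}

\begin{remark}
By Theorem~\ref{T2}, the infimal level of \eqref{ctrl} over periodic gains tends to the centralized infimum as $\Delta\to0$. This limit is found by minimizing $\gamma^2$ subject to \eqref{lmi}, which is a semidefinite program without tuning parameters. The design is centralized and off-line. The period in (b) depends neither on $\gamma$ nor on $\Delta$.
\end{remark}

\begin{remark}
The constants in \eqref{dstar} are very conservative, but they show how the design scales. We have $\nu\le N$, $\chi\le m$ and $g\le\chi\|B\|\|\hat K\|$. Hence $1/\Delta^*$ is bounded by a polynomial in $N$, $m$, $1/\varepsilon$ and the norms of $P$, $\hat K$ and the plant matrices. Suppose in addition that the neighbor relation is symmetric and that $\hat K_{ij}=0$ beyond graph distance $\bar r$. Then $r\le\bar r$ and $\nu\le(d+1)^{\bar r}$. Two trees meet only if their roots are within distance $2\bar r$, so greedy coloring gives $\chi\le(d+1)^{2\bar r}\max_im_i$. The resulting bounds on $M_0$ and $1/\Delta^*$ depend on $d$, $\bar r$, $\max_im_i$, $\varepsilon$ and the same norms, but not on $N$.
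\end{remark}

\begin{remark}
The construction uses the common clock, the exact samples and the known matrices $B_i$ of the model in \cite{yu}. It also uses the absence of $u$ from $z$, since the neighbor gains in the proof of (b) are of order $\Delta^{1/r-1}$. An output $z_i=C_ix_i+J_iu_i+F_iw_i$ can be treated by taking $(x_i,u_i)$ as the state and $\dot u_i$ as the input. Write the Lyapunov variable of this extended plant as $\left[\begin{smallmatrix}Y&Z^\top\\Z&Y_u\end{smallmatrix}\right]$. Taking $Y_u$ and then $\rho$ large shows that \eqref{lmi} is feasible for it exactly when the usual state-feedback LMI
\[
Y>0,\qquad\begin{bmatrix}\He\{AY+BZ\}&E&(CY+JZ)^\top\\ *&-\gamma^2I&F^\top\\ *&*&-I\end{bmatrix}<0
\]
is feasible. Its levels are thus attained under fast sampling by sub-controllers of order $m_i$ that transmit $(x_i,u_i)$.
\end{remark}

The next theorem shows that the restriction to small $\Delta$ loses none of the cases covered in \cite{yu}.

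\begin{theorem}\label{T3}
Let the neighbor relation be symmetric, and suppose that the conditions of \cite[Theorem~2]{yu} hold for some $\Delta$ and $\gamma$, with Lyapunov matrices $P_i>0$. Then \eqref{lmi} holds with $Y=\operatorname{diag}(P_i^{-1})$ and some $\rho$. The constant gains $K_{ii}=-\frac\rho2B_i^\top P_i$ and $K_{ij}=0$ meet (i) and (ii) for every sampling period.
\end{theorem}
\begin{IEEEproof}
In this proof, $\alpha_i,h_i,\tau_i,Q_i,R_i,W_i,\bar\Psi_i$ and $\Theta_i$ have their meanings in \cite{yu}, and $\hat K$ collects the gains obtained there. The conditions include $Q_i\ge0$, $R_i\ge0$, $W_i>0$, $0<d_ih_i<2\alpha_i$ and $\Theta_i<0$. The proof of \cite[Theorem~2]{yu} identifies the quadratic form of $\Theta_i$ as
\begin{align*}
&2x_i^\top P_iv_i+v_i^\top\Big(\tau_i^2R_i+\sum_{j\in\mathbb{N}_i}\tau_j^2W_i\Big)v_i+x_i^\top(2\alpha_iP_i+Q_i)x_i-e^{-2\alpha_i\tau_i}y_i^\top Q_iy_i-\xi_i^\top\bar\Psi_i\xi_i\\
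&\quad-\sum_{j\in\mathbb{N}_i}\Big(h_jx_j^\top P_jx_j+\frac{\pi^2}{4}(x_j-x_j^d)^\top W_j(x_j-x_j^d)\Big)+|z_i|^2-\gamma^2|w_i|^2,
\end{align*}
plus a slack term that vanishes when $v_i$ equals the closed-loop right-hand side. Here $v_i$ stands for $\dot x_i$, $y_i$ for $x_i(t-\tau_i)$ and $x_j^d$ for a held sample. The vector $\xi_i$ collects samples and scaled averages of the history of $x_i$. The form $\xi_i^\top\bar\Psi_i\xi_i$ depends only on differences that vanish for a constant history.

Given $(x,w)$, take constant histories, $x_j^d=x_j$ and $v=(A+B\hat K)x+Ew$. Dropping nonnegative terms leaves
\[
2x_i^\top P_iv_i+2\alpha_ix_i^\top P_ix_i-\sum_{j\in\mathbb{N}_i}h_jx_j^\top P_jx_j+|z_i|^2-\gamma^2|w_i|^2\le0,
\]
with strict inequality if $(x_i,w_i)\ne0$. Sum over $i$. By symmetry, the second and third terms contribute $\sum_i(2\alpha_i-d_ih_i)x_i^\top P_ix_i\ge0$. Hence \eqref{diss} holds with $P=\operatorname{diag}(P_i)$. By Lemma~\ref{L1}, \eqref{lmi} holds, and the block-diagonal gain $-\frac\rho2B^\top P$ also satisfies \eqref{diss}. This gain uses no samples.
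\end{IEEEproof}

Thus the LMIs of \cite{yu} certify only levels that can be reached without communication. Example~\ref{E3} shows that Theorem~\ref{T2} reaches strictly more.

Requirement (i) can be settled without any restriction on $\Delta$ if the gains may vary within slots. The proof combines the rank reduction of \cite{artstein} with generalized hold functions \cite{kabamba}.

\begin{theorem}\label{T4}
Let Assumption~\ref{A1} hold and let $\Delta>0$ be arbitrary. The controller \eqref{ctrl} meets (i), and hence (ii) for some finite $\gamma$, with some piecewise continuous periodic gains if and only if $(A,B)$ is stabilizable.
\end{theorem}
\begin{IEEEproof}
Necessity holds because no input affects an uncontrollable mode. For sufficiency, let $w=0$ and let $\mathcal{U}$ be the controllable subspace. A \emph{program} is a choice of gains on $[0,T)$ that vanishes on $[0,t_d)$, where $T$ is a positive multiple of $d_1\cdots d_N\Delta$. It gives $x(T)=Zx(0)$, whatever samples are held initially. The matrix $Z$ leaves $\mathcal{U}$ invariant and induces the same map as $e^{AT}$ on the quotient by $\mathcal{U}$. Concatenating programs multiplies their matrices.

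We claim that each nonzero $x(0)\in\mathcal{U}$ is sent to zero by some program. Let $\mathcal{J}_k=\{i:x_i(t_k)\ne0\}$, so that $\mathcal{J}_d\ne\emptyset$. For $k\ge d$, let $\mathcal{J}_k^+$ consist of $\mathcal{J}_k$ and the nodes that poll a member of $\mathcal{J}_k$ at $t_k$. Each $i\in\mathcal{J}_k^+$ has a signal $y_i$, either its own state or its new sample, with $y_i(t_k)\ne0$.

Consider inputs at these nodes that are continuous on $[t_k,t_k+\tau]$ and zero on the rest of the slot. If $\tau$ and the inputs are small, then no $y_i$ vanishes on this interval. Along the trajectory considered, such an input is produced by the gains $u_i(t)y_i(t)^\top/|y_i(t)|^2$. For $i\in\mathcal{J}_k^+$, the vector $x_i(t_{k+1})$ is a continuous affine function of the input. It is not constant, because the analytic function $(e^{As})_{ii}B_i$ is nonzero at $s=0$ and so vanishes on no interval. Its zero set is therefore closed and nowhere dense. A small input outside these finitely many sets gives $\mathcal{J}_{k+1}\supseteq\mathcal{J}_k^+$.

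By strong connectivity, $\mathcal{J}_k$ then grows at least once every $d$ slots until it contains all nodes. At that instant, every node polls a nonzero sample, and the same formula produces any continuous input on the whole slot. Since $x(t_k)\in\mathcal{U}$, one such input gives $x(t_{k+1})=0$. Zero gains complete the program, and the claim is proved.

If $Z\mathcal{U}\ne\{0\}$, append a program that annihilates a nonzero vector of $Z\mathcal{U}$. This lowers $\dim Z\mathcal{U}$, so finitely many steps give $Z\mathcal{U}=\{0\}$. By stabilizability, the quotient map is Schur stable. Hence $Z$ is Schur stable, and periodic repetition of the program meets (i).
\end{IEEEproof}

\section{Numerical Examples}
Three examples are given, all of which can be checked by hand. The first two are taken from \cite{yu}, where the graph is a path and $B_i=[-0.4\ \ 0.1]^\top$. For them we use
\[
P=\operatorname{diag}(P_i),\qquad P_i=e_1e_1^\top+\frac\omega8vv^\top,\qquad v=[1\ \ 4]^\top,\qquad\omega>0,
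\]
where $e_1,e_2$ are the coordinate vectors of $\mathbb{R}^2$. As $v^\top B_i=0$, the equation $B^\top Px=0$ means that $x_i=y_ie_2$ for scalars $y_i$. On this subspace, \eqref{form} equals
\begin{equation}\label{red}
\omega y^\top(\tilde Ay+\tilde Ew)+|z|^2-\gamma^2|w|^2,\qquad\tilde A_{ij}=v^\top A_{ij}e_2,\qquad\tilde E=\operatorname{diag}(v^\top E_i).
\end{equation}
If \eqref{red} is negative definite, then \eqref{lmi} holds for large $\rho$ by Finsler's lemma \cite{boyd}. The resulting gain is block diagonal, so every $\Delta$ is admissible. On the other hand, \eqref{lmi} implies $\gamma>\|F\|$, so by Lemma~\ref{L2} no controller attains a level $\gamma\le\|F\|$.

\begin{example}
Consider \cite[Examples~2 and 3]{yu}, and denote the plant parameter by $\bar a\in[-0.4,0.4]$. With $L\ge0$ the graph Laplacian,
\[
\tilde A=-(3.3-0.4\bar a)I-(0.5-0.2\bar a)L\le-3I,\qquad\tilde E=-0.7I,\qquad z=2w.
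\]
For $\gamma>2$ and $\omega=\gamma^2-4$, the form \eqref{red} is at most $\omega(-3|y|^2+0.7|y||w|-|w|^2)$, which is negative definite. Since $\|F\|=2$, the infimal level is exactly $2$ for all $N$, $\bar a$ and $\Delta$. For $\bar a=0$, the values reported in \cite{yu} are $2.0311$ for its own design at $\Delta=0.0005$ and $2.0001$ for the design of \cite{ghadami}.
\end{example}

\begin{example}
Consider the $100$ heterogeneous subsystems of \cite[Example~4]{yu}. Here
\[
\tilde A_{ii}=\frac{i}{5i+1}+0.4\big((i\bmod4)-15\big)\le-4.6,\qquad
\tilde A_{ij}=0.4+0.1(i\bmod4)\le0.7\quad(j\in\mathbb{N}_i),
\]
so $y^\top\tilde Ay\le-3.2|y|^2$. Also $\|\tilde E\|\le0.5$, $z=0.1y+Fw$ and $\|F\|=0.7$. For $\omega=0.28$ and $\gamma=0.716$, the form \eqref{red} is at most
\[
-0.886|y|^2+0.28|y||w|-0.0226|w|^2.
\]
This is negative definite because $4(0.886)(0.0226)>0.08>0.28^2$. The infimal level thus lies in $[0.7,0.716)$ for every $\Delta$. The level reported in \cite{yu} is $3.9255$ at $\Delta=0.0005$.
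\end{example}

\begin{example}\label{E3}
In this example, relaying is indispensable. Take the undirected path $1-2-3$ and an integer $q\ge5$. The states are $x_1=v_1$, $x_2=(v_2,y_2)$ and $x_3=(v_3,y_3)$, with $v_i\in\mathbb{R}^q$ and $y_i\in\mathbb{R}$. Let
\[
\dot v_1=u_1,\qquad\dot v_2=v_1,\qquad\dot v_3=v_2+w,\qquad\dot y_2=u_2,\qquad\dot y_3=u_3,\qquad z=v_3.
\]
Every $B_i$ has full column rank.

\emph{Every positive level is attainable.} For $\omega>0$, consider the centralized feedback $u_1=-3\omega v_1-3\omega^2v_2-\omega^3v_3$, $u_2=-y_2$, $u_3=-y_3$. It is stabilizing, and its transfer function from $w$ to $z$ is
\[
\Big(\frac1{s+\omega}+\frac\omega{(s+\omega)^2}+\frac{\omega^2}{(s+\omega)^3}\Big)I,
\]
of $H_\infty$ norm $3/\omega$. By the bounded real lemma \cite{boyd}, \eqref{diss} is solvable for $\gamma>3/\omega$. Here $d=r=2$ and $\chi=q$. Theorem~\ref{T1} with $M=M_0=10q$ and $\theta=\sqrt{hg}$ therefore achieves any given $\gamma>0$ for small $\Delta$.

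\emph{Short periods do not stabilize, whatever $\Delta$ is.} Take any periodic gains of even period $M<q-2$. Fix $v_1\equiv v_2\equiv0$ and $v_3\equiv\bar v$, and let $y_2,y_3$ evolve from zero under sub-controllers 2 and 3. They depend linearly on $\bar v\in\mathbb{R}^q$. Hence some $\bar v\ne0$ satisfies the $M+2$ equations
\[
y_2(t_1)=\dots=y_2(t_M)=0,\qquad y_3(t_{M-1})=y_3(t_M)=0.
\]
Sub-controller 1 then sees only zeros, so $u_1=0$ and the trajectory solves the closed loop. At $t_M$, the state, the held samples, the gains and the polling order are the same as at $t_0$. The trajectory is thus periodic and nonzero. Doubling an odd period shows that all stabilizing gains have $M\ge(q-2)/2$. In particular, no constant gains stabilize this plant. Since $m=q+2$, the linear growth in $m$ of the period in Theorem~\ref{T2}(b) cannot be improved.

\emph{Fast sampling is necessary.} From the zero state, apply a constant $w$ on the first slot and no disturbance afterwards. All held samples vanish on this slot, so $v_1=v_2=0$ and $z=tw$ there. Every controller \eqref{ctrl} therefore has $\mathcal{L}_2$-gain at least $\Delta/\sqrt3$, although \eqref{lmi} is feasible for all $\gamma>0$.
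\end{example}

\section{Conclusions}
For strongly connected systems \eqref{plant} with nonzero input matrices, Round-Robin sub-controllers with periodic gains attain every centralized $\mathcal{L}_2$-gain level under sufficiently fast sampling. One LMI characterizes these levels and yields the gains. It covers every level certified by \cite[Theorem~2]{yu}, and it applies to plants that no constant gains stabilize. At an arbitrary sampling period, stabilizability is necessary and sufficient for stabilization by piecewise continuous periodic gains. The optimal level at a prescribed sampling period and the effect of measurement noise on the relay remain to be determined.

\begin{thebibliography}{99}
\bibitem{nesic} D.~Ne\v{s}i\'c and A.~R. Teel, ``Input-output stability properties of networked control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~10, pp. 1650--1667, 2004.

\bibitem{heemels} W.~P. M.~H. Heemels, A.~R. Teel, N.~van~de Wouw, and D.~Ne\v{s}i\'c, ``Networked control systems with communication constraints: Tradeoffs between transmission intervals, delays and performance,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~8, pp. 1781--1796, 2010.

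\bibitem{liu} K.~Liu, E.~Fridman, and L.~Hetel, ``Stability and $L_2$-gain analysis of networked control systems under Round-Robin scheduling: A time-delay approach,'' \emph{Syst. Control Lett.}, vol.~61, no.~5, pp. 666--675, 2012.

\bibitem{ugr} V.~Ugrinovskii and E.~Fridman, ``A Round-Robin type protocol for distributed estimation with $H_\infty$ consensus,'' \emph{Syst. Control Lett.}, vol.~69, pp. 103--110, 2014.

\bibitem{freirich} D.~Freirich and E.~Fridman, ``Decentralized networked control of systems with local networks: A time-delay approach,'' \emph{Automatica}, vol.~69, pp. 201--209, 2016.

\bibitem{yu} T.~Yu and J.~Xiong, ``Distributed networked controller design for large-scale systems under Round-Robin communication protocol,'' arXiv:2001.01564, 2020.

\bibitem{rotkowitz} M.~Rotkowitz and S.~Lall, ``A characterization of convex problems in decentralized control,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~2, pp. 274--286, 2006.

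\bibitem{ghadami} R.~Ghadami and B.~Shafai, ``Decomposition-based distributed control for continuous-time multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~1, pp. 258--264, 2013.

\bibitem{lidstrom} C.~Lidstr\"om and A.~Rantzer, ``Optimal distributed H-infinity state feedback for systems with symmetric and Hurwitz state matrix,'' arXiv:1510.00070, 2015.

\bibitem{lee} D.~Lee, ``When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification,'' arXiv:2612.42821, 2026.

\bibitem{shin} S.~Shin, Y.~Lin, G.~Qu, A.~Wierman, and M.~Anitescu, ``Near-optimal distributed linear-quadratic regulator for networked systems,'' arXiv:2204.05551, 2022.

\bibitem{zhou} C.~Zhou and J.~Matias, ``Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis,'' arXiv:2610.11699, 2026.

\bibitem{morse} F.~Liu, L.~Wang, D.~Fullmer, and A.~S. Morse, ``Distributed feedback control of multichannel linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.

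\bibitem{zhao} R.~Zhao, G.~Yang, B.~Chen, and T.~Parisini, ``Distributed output-feedback control for linear multichannel systems,'' arXiv:2611.18085, 2026.

\bibitem{wang} S.-H. Wang and E.~J. Davison, ``On the stabilization of decentralized control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~18, no.~5, pp. 473--478, 1973.

\bibitem{anderson} B.~D.~O. Anderson and J.~B. Moore, ``Time-varying feedback laws for decentralized control,'' \emph{IEEE Trans. Autom. Control}, vol.~26, no.~5, pp. 1133--1139, 1981.

\bibitem{artstein} Z.~Artstein and G.~Weiss, ``State nullification by memoryless output feedback,'' \emph{Math. Control Signals Syst.}, vol.~17, pp. 38--56, 2005.

\bibitem{costello} Z.~Costello and M.~Egerstedt, ``From global linear computations to local interaction rules,'' arXiv:1311.5959, 2013.

\bibitem{kar} S.~Kar, M.~P\"uschel, and J.~M.~F. Moura, ``Finite-time in-network computation of linear transforms,'' arXiv:2104.01502, 2021.

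\bibitem{michalowsky} S.~Michalowsky, B.~Gharesifard, and C.~Ebenbauer, ``A Lie bracket approximation approach to distributed optimization over directed graphs,'' \emph{Automatica}, vol.~112, 2020.

\bibitem{boyd} S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{basar} T.~Ba\c{s}ar and P.~Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd~ed. Birkh\"auser, 1995.

\bibitem{benor} M.~Ben-Or and R.~Cleve, ``Computing algebraic formulas using a constant number of registers,'' \emph{SIAM J. Comput.}, vol.~21, no.~1, pp. 54--58, 1992.

\bibitem{buhrman} H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff, and F.~Speelman, ``Computing with a full memory: Catalytic space,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2014, pp. 857--866.

\bibitem{kabamba} P.~T. Kabamba, ``Control of linear systems using generalized sampled-data hold functions,'' \emph{IEEE Trans. Autom. Control}, vol.~32, no.~9, pp. 772--783, 1987.
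\end{thebibliography}
\end{document}
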